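# IDENTIFICATION AND ESTIMATION OF A DIFFUSION FROM THE MEAN AND THE COVARIANCE OF I.I.D. PATHS

Claude

*Autonomous unpublished manuscript*

We study what the mean and covariance functions of a one-dimensional diffusion reveal about its equation, when the time interval $[0,T]$ and the starting point are fixed. For smooth coefficients, we prove that they determine both the drift and the diffusion coefficient on the whole line, for almost every starting point, as soon as the drift is not affine. Neither restriction can be removed. We then consider drift estimation from the empirical mean and covariance of $N$ independent paths. If the diffusion coefficient is not constant near the starting point, this statistic is sufficient. If it is constant, the minimax squared risk over a Hölder ball of order $\beta$ is of order $(\log N)^{-2\beta}$, whereas the paths yield polynomial rates.

*MSC2020 subject classifications.* 62M05, 62R10, 62G05, 35R30.

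*Key words and phrases.* Covariance operator, diffusion process, functional data, identifiability, minimax rate, sufficiency.

## 1. Introduction

Let $X_1,\dots,X_N$ be independent copies, observed on $[0,T]$, of the solution of

$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x_0. \tag{1.1}$$

In functional data analysis, such a sample is commonly summarized by

$$\hat m(t)=\frac1N\sum_{i=1}^N X_i(t),\qquad \hat\Gamma(s,t)=\frac1N\sum_{i=1}^NX_i(s)X_i(t)-\hat m(s)\hat m(t), \tag{1.2}$$

which estimate $m(t)=\mathbb EX(t)$ and $\Gamma(s,t)=\operatorname{Cov}(X(s),X(t))$. These two functions underlie principal component analysis, and they remain estimable from sparse and noisy measurements (see, e.g., Yao, Müller and Wang (2005)).

Comte and Genon-Catalot (2020) motivate their least-squares estimator of $b$ by the difficulty of deriving good drift estimators from (1.2). Their remark raises two questions. Do $m$ and $\Gamma$ determine the equation at all? How much information on $b$ is lost when the paths are replaced by (1.2)?

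Our main result, Theorem 2.1, answers the first question with $b$ and $\sigma$ both unknown. *If $b$ is not affine, then for almost every $x_0$, the functions $m$ and $\Gamma$ on $[0,T]$ determine $b$ and $\sigma$ on $\mathbb R$.* The drift may be affine on an arbitrarily large neighborhood of $x_0$, and $T$ may be arbitrarily small. No ergodicity or analyticity is assumed.

The answer to the second question depends on $\sigma$. When $\sigma$ is not constant near $x_0$, nothing is lost (Theorem 3.1). When $\sigma$ is constant, the optimal rate among all measurable functions of (1.2) is logarithmic, and we find its exact order (Theorem 3.2).

Two earlier works are closest to ours. Cristofol and Roques (2017) identify piecewise analytic coefficients from the mean and the variance. They need these for every starting point in an open set, or together with their derivatives with respect to the starting point. Mohammadi, Santoro and Panaretos (2024) recover time-dependent coefficients from $m$ and $\Gamma$, for linear equations whose dependence on the state is prescribed.

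Other identification results use different data: the transition operator (Hansen, Scheinkman and Touzi (1998), Gobet, Hoffmann and Reiß (2004)), exit time distributions (Bal and Chou (2004)), or the full marginal laws (arXiv:2612.19814). In the opposite direction, Bibby, Skovgaard and Sørensen (2005) construct many stationary diffusions with affine drift and a common autocorrelation function.

Our proofs borrow several classical ideas. The passage from a parabolic to a wave equation, followed by a Volterra argument along characteristics, is standard for inverse problems (Romanov (1987), Isakov (2006)). Removing an unknown source by time differentiation goes back to Bukhgeim and Klibanov (1981). The lower bound uses complex dilations in the spirit of Aguilar and Combes (1971), and a symmetrization inequality analogous to that of Han and Niles-Weed (2024) for permutations.

Section 2 deals with identification and Section 3 with estimation. Section 4 gathers some remarks. Proofs are given in Section 5, and a dimension-free Gaussian comparison inequality is established in Section 6.

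## 2. Identification of the two coefficients

### 2.1. Assumptions

In this section, all models satisfy:

- (H) The functions $b$ and $\sigma$ are $C^\infty$ on $\mathbb R$, $\sigma>0$, and $|b(x)|+\sigma(x)\le K(1+|x|)$ for some $K$.

Let $\mathcal L=\sigma^2\partial_x^2+2b\,\partial_x$, which is twice the generator. Let $\xi$ solve $\xi'=\sigma(\xi)$, $\xi(0)=x_0$. Under (H), $\xi$ is a diffeomorphism of $\mathbb R$, and in the variable $y=\xi^{-1}(x)$,

$$\mathcal L=\partial_y^2+2\alpha\,\partial_y,\qquad \alpha=(b/\sigma-\sigma'/2)\circ\xi. \tag{2.1}$$

Therefore the wave equation

$$w_{rr}=\mathcal Lw,\qquad w(0,x)=x,\qquad w_r(0,x)=0$$

has a unique smooth solution on $\mathbb R^2$. It is even in $r$ and does not depend on $x_0$. We set

$$\omega_r(s)=w_x(r,\xi(s))-w_x(r,\xi(-s)).$$

**Definition 2.1.** The starting point $x_0$ is *degenerate* for $(b,\sigma)$ if there exists $s\ge0$ such that $\omega_r(s)=\omega_r'(s)=0$ for all $r\in\mathbb R$.

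Degeneracy is thus a first-order mirror symmetry between two points equidistant from $x_0$, which has to hold for all $r$ simultaneously.

### 2.2. Main result

**Theorem 2.1.** *Let $(b,\sigma)$ satisfy* (H) *and let $T>0$.*

(i) *Assume that $x_0$ is not degenerate for $(b,\sigma)$. If a model $(\tilde b,\tilde\sigma)$ satisfying* (H) *has the same mean on $[0,T]$ and the same covariance on $[0,T]^2$, then $\tilde b=b$ and $\tilde\sigma=\sigma$ on $\mathbb R$.*

(ii) *If $b$ is not affine, the degenerate starting points form a Lebesgue null set.*

(iii) *If $b''$ does not vanish, no starting point is degenerate.*

Nothing beyond (H) is required of the competing model in (i). As a consequence, any consistent estimator of the second-order structure leads to a consistent estimator of the dynamics, whatever the sampling scheme.

**Corollary 2.1.** *Let $\Theta$ be a set of pairs satisfying* (H) *with a common $K$, compact for locally uniform convergence. Let $(b,\sigma)\in\Theta$ and let $x_0$ be nondegenerate. Suppose that $(\check m_N,\check\Gamma_N)\to(m,\Gamma)$ in probability in $\mathbb L^2([0,T])\times\mathbb L^2([0,T]^2)$. Then any estimator in $\Theta$ whose mean and covariance minimize the distance to $(\check m_N,\check\Gamma_N)$, up to $1/N$, converges in probability to $(b,\sigma)$.*

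### 2.3. About the two restrictions

**Example 1** (Affine drift). Take $b=0$, any $x_0$, and $\sigma^2(x)=1+x^2+\theta(x-x_0)$ with $|\theta|$ small. Then $m\equiv x_0$, the function $q(t)=\mathbb EX^2(t)$ solves $q'=1+q$, and $\Gamma(s,t)=q(s\wedge t)-x_0^2$. None of these depends on $\theta$. The model with $\theta=0$ is therefore identified from no starting point.

**Example 2** (An exceptional starting point). Let $dY=\tanh(Y+1)\,dt+dW$, $Y(0)=0$, and set

$$X=\psi(Y),\qquad \psi(y)=\frac{\sinh 2y+\sinh 3y}{\cosh(y+1)}.$$

The map $\psi$ is an increasing diffeomorphism. The process $X$ satisfies (1.1) and (H), with

$$\sigma\circ\psi=\psi',\qquad b(\psi(y))=\frac{\frac32\sinh2y+4\sinh3y}{\cosh(y+1)}.$$

This drift is not affine. Girsanov's formula gives $\mathbb Ef(Y(t))=e^{-t/2}\,\mathbb E[f(W(t))\cosh(W(t)+1)]/\cosh1$, so $m\equiv0$. Hence $X$ and $-X$ have the same mean and covariance. Their diffusion coefficients differ, since $\sigma'(0)=-2\tanh1\ne0$.

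## 3. Drift estimation from the empirical mean and covariance

We now take $\sigma$ known, as in Comte and Genon-Catalot (2020), and use their loss

$$\|h\|_{f_T}^2=\int_Ah^2f_T,$$

where $A\subset\mathbb R$ and $f_T$ is the average over $t\in[0,T]$ of the density of $X(t)$.

### 3.1. Case of nonconstant $\sigma$

**Theorem 3.1.** *Let $\sigma$ be positive, $C^2$, of linear growth, and constant on no neighborhood of $x_0$. There is a Borel map which, for every locally Lipschitz drift of linear growth, almost surely sends $(\hat m,\hat\Gamma)$ to a permutation of $(X_1,\dots,X_N)$. In particular, $(\hat m,\hat\Gamma)$ is sufficient for $b$.*

The projection estimators of Comte and Genon-Catalot (2020) are symmetric in the paths. In this case they are therefore functions of (1.2), with unchanged risk bounds. The reconstruction uses quadratic variations, and we do not claim that it is numerically stable.

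### 3.2. Case of constant $\sigma$

We normalize $\sigma\equiv1$ and $x_0=0$. For $\beta>0$, let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. Let $\mathcal H=\mathcal H(\beta,K)$ be the set of functions on $\mathbb R$ whose derivatives of orders $0,\dots,\lfloor\beta\rfloor$ are bounded by $K$, the last one being $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $K$.

**Theorem 3.2.** *Let $\beta,K,T>0$ and let $A$ be a compact interval with nonempty interior. There exist $c,C>0$ such that, for all large $N$,*

$$c\,(\log N)^{-2\beta}\le\inf_{\hat b}\sup_{b\in\mathcal H}\mathbb E\|\hat b-b\|_{f_T}^2\le C\,(\log N)^{-2\beta},$$

*where the infimum runs over all measurable functions of $(\hat m,\hat\Gamma)$.*

The upper bound is attained by a minimum distance estimator using only $\hat m$ and the diagonal of $\hat\Gamma$.

For the lower bound, it is not enough to find two drifts with close means and covariances, as in instability results for deterministic inverse problems (see, e.g., Mandache (2001)). Theorem 3.1 shows that the sampling fluctuations of $\hat\Gamma$ may carry all the information. We must compare the laws of the whole statistic, and this is the role of Proposition 6.1.

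## 4. Concluding remarks

Second-order methods for stochastic differential equations have mostly been developed for affine drifts, where the moment equations are closed. Theorem 2.1 shows that, apart from a null set of starting points, these are the only drifts for which the mean and the covariance can fail to identify the model. Theorems 3.1 and 3.2 make precise the difficulty pointed out by Comte and Genon-Catalot (2020): with additive noise, no method based on (1.2) can reach a polynomial rate over a Hölder ball.

We have not described all the models sharing a given covariance at a degenerate starting point. Rates for the joint estimation of $(b,\sigma)$ in the setting of Corollary 2.1 also remain open.

## 5. Proofs

The notation $u\lesssim v$ means $u\le Cv$ for a constant $C$. By translation, we take $x_0=0$.

### 5.1. Two preliminary lemmas

We identify a function $h$ of $x$ with the function $h\circ\xi$ of $y$. For smooth $h$, let $S_sh$ and $C_sh=\partial_sS_sh$ be the solutions of $z_{ss}=\mathcal Lz$ with initial data $(z,z_s)=(0,h)$ and $(h,0)$, respectively. Thus $w(r,\cdot)=C_rx$ and $\partial_s^2C_sh=C_s\mathcal Lh$. Set $\rho(y)=\exp\int_0^y\alpha$. The next two lemmas are proved in Section 5.7.

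**Lemma 5.1.** *Let $s\ge0$ and $|\alpha|\le B$ on $I=[y-s,y+s]$. Then:*

(i) *$|C_sh(y)|$ and $|\partial_yS_sh(y)|$ are at most $e^{2Bs}\sup_I|h|$.*

(ii) *We have*

$$\Big|C_sh(y)-\frac{(\rho h)(y+s)+(\rho h)(y-s)}{2\rho(y)}\Big|\le Be^{2Bs}\int_I|h|,\qquad |S_sh(y)|\le(1+Bs)e^{2Bs}\int_I|h|.$$

*These bounds also hold for complex $\alpha$, and $C_sh(y)$ is holomorphic in $(\alpha,h)$ for the uniform norm on $I$.*

(iii) *Let $z_{ss}-\mathcal Lz=f$ on $\mathbb R^2$, with $z=z_y=0$ on $\{y=0\}$. If $|\alpha|\le B$ between $0$ and $y$, then for all $s\in\mathbb R$,*

$$|z_s(s,y)|\vee|z_y(s,y)|\le e^{2B|y|}\,\Big|\int_0^y\sup_{|s'-s|\le|y|}|f(s',y')|\,dy'\Big|.$$

**Lemma 5.2.** *There exist numerical constants $c,c_1>0$ and probability densities on $(0,\infty)$ of the form*

$$\pi_n(v)=\sum_{j=n}^{6n}\gamma_{n,j}2^{-jv},\qquad \sum_j|\gamma_{n,j}|\le e^{c_1n},$$

*such that, for $0<t\le1$, $B\ge0$ and $n\ge n_0(B)$,*

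$$\int_{|v-1|>t}\pi_n\lesssim\frac1{nt},\qquad \int_{|v-1|>t}e^{Bv}\pi_n(v)\,dv\le C_B\,n\,e^{-cnt^2}. \tag{5.1}$$

These densities invert Laplace transforms approximately. If $D$ has at most exponential growth and $D^*(k)=\int_0^\infty e^{-ks}D(s)\,ds$, then for $s_0>0$ and large $n$,

$$\int_0^\infty D(s_0v)\pi_n(v)\,dv=\frac1{s_0}\sum_{j=n}^{6n}\gamma_{n,j}\,D^*\Big(\frac{j\log2}{s_0}\Big). \tag{5.2}$$

We also need the classical link between the diffusion and the wave equation. Suppose that $\alpha$ and its derivatives are bounded, and that $h$ and its derivatives have polynomial growth. Let $g_t$ be the $\mathcal N(0,t)$ density. By Lemma 5.1(i), applied to $h$ and $\mathcal Lh$, the function $\int g_t(s)C_sh\,ds$ is a classical solution of $u_t=\frac12\mathcal Lu$, $u(0)=h$, with polynomial growth. Itô's formula, followed by the identity $\int_0^\infty e^{-k^2t/2}g_t(s)\,dt=e^{-k|s|}/k$, gives for large $k$

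$$\mathbb E_xh(X(t))=\int_{\mathbb R}g_t(s)C_sh(x)\,ds,\qquad \int_0^\infty e^{-ks}C_sh(x)\,ds=\frac k2\int_0^\infty e^{-k^2t/2}\,\mathbb E_xh(X(t))\,dt. \tag{5.3}$$

Set $V(s,r)=C_s[x\,w(r,\cdot)](0)$. When $b$ and $\sigma$ are constant outside a compact set, or when $\sigma\equiv1$ and $b$ is bounded with its derivatives, the Markov property and (5.3) yield

$$M(t,t'):=\mathbb E[X(t)X(t+t')]=\iint g_t(s)g_{t'}(r)V(s,r)\,ds\,dr. \tag{5.4}$$

### 5.2. Proof of Theorem 2.1(i)

Both models start at $m(0)=0$. Objects attached to the second one carry a tilde, and $\delta g=\tilde g-g$, the difference being taken at the same $x$. The variable $y$ is always that of the first model. We write $a=\sigma^2$ and $g_\pm(s)=g(\xi(\pm s))$.

*Step 1. The wave data coincide.* We claim that

$$w(r,0)=\tilde w(r,0),\qquad V(s,r)=\tilde V(s,r)\qquad\text{for all }s,r. \tag{5.5}$$

Fix $s_0,r_0>0$ and $R>s_0+r_0$. Modify $(b,\sigma)$ outside $\xi([-R,R])$, preserving (H), so that both functions are constant outside a compact set. Do the same for the second model with $\tilde\xi$. By finite speed of propagation, $V(s_0,r_0)$ and $\tilde V(s_0,r_0)$ are unchanged.

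The original and modified processes agree until the exit time $\tau$ of $\xi([-R,R])$. If $|\alpha|\le B$ on $[-R,R]$, then

$$\mathbb P(\tau\le u)\le\mathbb P\Big(\sup_{t\le u}|W(t)|\ge R-Bu\Big)\le2e^{BR}e^{-R^2/(2u)}.$$

Put $u=t+t'$. For $u\le T$, the original models have the same $M(t,t')$, and we apply the Cauchy–Schwarz inequality. For $u>T$, the modified second moments grow at most quadratically. The modified models therefore satisfy

$$|\delta M(t,t')|\lesssim(1+u)^2e^{-R^2/(4u)}\qquad\text{for all }t,t'>0.$$

Since $k^2u/4+R^2/(4u)\ge kR/2$, formulas (5.3) and (5.4) give, for large $k,k'$,

$$\Big|\int_0^\infty\!\!\int_0^\infty e^{-ks-k'r}\,\delta V(s,r)\,ds\,dr\Big|\lesssim kk'e^{-R(k\wedge k')/2}.$$

Applying (5.2) in both variables, we obtain

$$\Big|\iint\delta V(s_0v,r_0v')\pi_n(v)\pi_n(v')\,dv\,dv'\Big|\lesssim n^2\exp\Big(2c_1n-\frac{nR\log2}{2(s_0+r_0)}\Big).$$

As $c_1$ is numerical, we can fix $R$ so large that the right-hand side tends to $0$ as $n\to\infty$. The function $\delta V$ is continuous with at most exponential growth, so by (5.1) the left-hand side tends to $|\delta V(s_0,r_0)|$. The same argument in one variable, applied to the means, gives $\delta w(r_0,0)=0$. Evenness and continuity complete the proof of (5.5).

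*Step 2. Four identities.* We return to the original models. Note that

$$\mathcal Lx=2b,\qquad \mathcal L(xw)-x\mathcal Lw=2h_r,\quad\text{where } h_r=a\,w_x(r,\cdot)+b\,w(r,\cdot).$$

Hence

$$w_{rr}(s,0)=2C_sb(0),\qquad V_{rr}(s,0)=2C_s(xb)(0),\qquad V_{ss}-V_{rr}=2C_sh_r(0).$$

As $h_0=a+xb$, it follows from (5.5) that

$$C_s\varphi(0)=\tilde C_s\tilde\varphi(0)\qquad\text{for all }s\text{ and }\varphi\in\{b,\ xb,\ a,\ h_r\}. \tag{5.6}$$

The same holds for linear combinations with common coefficients. Taking $s=0$ gives $\delta a(0)=\delta b(0)=0$, and then $\delta w_x(r,0)=0$ for all $r$.

*Step 3. Estimates near the first disagreement.* Now let $R\ge0$ be the supremum of those $s$ for which $\delta a=\delta b=0$ on $\xi([-s,s])$. Suppose that $R<\infty$. By nondegeneracy, we can fix $r$ with $(\omega_r(R),\omega_r'(R))\ne(0,0)$. For $s\in(R,R+1]$, define

$$\varepsilon=s-R,\qquad e_a=|\delta a_+|+|\delta a_-|,\qquad e_b=|\delta b_+|+|\delta b_-|,$$

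$$E(s)=\int_R^s(e_a+e_b),\qquad F(s)=\int_R^se_a.$$

Constants below may depend on the two models, $R$ and $r$, but not on $s$.

The function $\delta w$ satisfies

$$(\partial_r^2-\mathcal L)\delta w=\delta a\,\tilde w_{xx}+2\,\delta b\,\tilde w_x,$$

and $\delta w=\delta w_x=0$ on $\{x=0\}$. Apply Lemma 5.1(iii) to $\delta w$ and to $\delta w_r$. We find that $\delta w=0$ for $|y|\le R$ and that, at the points $(r,\xi(\pm s))$,

$$|\delta w_x|+|\delta w_{rr}|\lesssim E(s),\qquad |\delta w|\lesssim\varepsilon E(s). \tag{5.7}$$

Let $\varphi$ be a linear combination of the functions in (5.6). Then $\delta\varphi=0$ for $|y|\le R$, and Duhamel's formula gives

$$0=C_s(\delta\varphi)(0)+\int_0^sS_{s-t}\big[(\tilde{\mathcal L}-\mathcal L)\tilde C_t\tilde\varphi\big](0)\,dt.$$

The bracket is $O(|\delta a|+|\delta b|)$ on compact sets. By Lemma 5.1(ii), the integrand vanishes for $t\ge\varepsilon$ and is $O(E(s))$ otherwise. Using Lemma 5.1(ii) for the first term as well, we get

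$$|\rho_+\delta\varphi_++\rho_-\delta\varphi_-|(s)\lesssim\int_R^s(|\delta\varphi_+|+|\delta\varphi_-|)+\varepsilon E(s). \tag{5.8}$$

For $\varphi=b$ and $\varphi=xb$, this reads

$$\sum_\pm\rho_\pm\delta b_\pm=O(E),\qquad \sum_\pm\xi(\pm s)\rho_\pm\delta b_\pm=O(sE).$$

Since $|\xi(\pm s)|\lesssim s\lesssim\xi(s)-\xi(-s)$, we deduce $e_b\lesssim E$. Gronwall's lemma then gives

$$e_b\lesssim F,\qquad E\lesssim F. \tag{5.9}$$

Set $f_\pm=\rho_\pm\delta a_\pm$. The choice $\varphi=a$ in (5.8) yields

$$f_++f_-=O(F). \tag{5.10}$$

*Step 4. Separating the two sides.* Let $v_\pm(s)=w_x(r,\xi(\pm s))$, so that $\omega_r=v_+-v_-$. Choose an affine function $l$ that agrees with $w(r,\cdot)$ at $\xi(R)$ and $\xi(-R)$. We apply (5.8) to

$$\varphi=h_r-v_-(R)\,a-l\,b.$$

For this function,

$$\delta\varphi=\delta a\,(w_x-v_-(R))+\tilde a\,\delta w_x+\delta b\,(w-l)+\tilde b\,\delta w.$$

The last two terms are $O(\varepsilon F)$ by (5.7) and (5.9). To evaluate the second one, subtract the two wave equations:

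$$\tilde a\,\delta w_{xx}=-\delta a\,w_{xx}+\delta w_{rr}-2\tilde b\,\delta w_x-2\,\delta b\,w_x.$$

Thus $(\tilde a\,\delta w_x)_x=-\delta a\,w_{xx}+O(F)$. Integrating from $\xi(\pm R)$, we obtain

$$\delta\varphi_\pm(s)=\delta a_\pm(s)\,\big(v_\pm(s)-v_-(R)\big)-\int_R^s\delta a_\pm\,v_\pm'+O(\varepsilon F). \tag{5.11}$$

Suppose first that $\omega_r(R)\ne0$. By (5.8) and (5.11), $\sum_\pm f_\pm\,(v_\pm-v_-(R))=O(F)$. Together with (5.10), this gives $\omega_rf_+=O(F)$. Hence $F'=e_a\lesssim F$ for small $\varepsilon$, and $F$ vanishes near $R$.

Suppose now that $\omega_r(R)=0$, and put $p_\pm=v_\pm'(R)$. Then $p_+-p_-=\omega_r'(R)\ne0$, and (5.11) becomes

$$\rho_\pm\delta\varphi_\pm=p_\pm\Big(\varepsilon f_\pm-\int_R^sf_\pm\Big)+O(\varepsilon^2e_a+\varepsilon F).$$

In particular $\int_R^s|\delta\varphi_\pm|\lesssim\varepsilon F$. Inserting this in (5.8), and eliminating $f_-$ by (5.10), we find

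$$(p_+-p_-)\Big(\varepsilon f_+-\int_R^sf_+\Big)=O(\varepsilon^2e_a+\varepsilon F). \tag{5.12}$$

Let $G(s)=\int_R^s|f_+|$. By (5.10), $e_a\lesssim|f_+|+F$, so $F\lesssim G$ by Gronwall's lemma. Then (5.12) gives $(1-C\varepsilon)|f_+|\le(\varepsilon^{-1}+C)G$. For small $\varepsilon$, it follows that

$$G'\le(\varepsilon^{-1}+C')\,G.$$

The function $e^{-C'\varepsilon}G/\varepsilon$ is therefore nonincreasing. Its limit as $\varepsilon\downarrow0$ is $|f_+(R)|=0$. Hence $G$, and with it $F$, vanishes near $R$.

In both cases, (5.9) shows that $\delta a=\delta b=0$ on $\xi([-s,s])$ for some $s>R$. This contradicts the definition of $R$, so $R=\infty$. $\square$

### 5.3. Proofs of Theorem 2.1(ii), (iii) and Corollary 2.1

Assume that $b$ is not affine. We first show that

$$Z=\{x:\ w_{xx}(r,x)=0\text{ for all }r\}$$

has no accumulation point. At such a point $x_*$, we would have $w_{xx}=w_{xxx}=0$ for all $r$. The functions $p(r)=w(r,x_*)$ and $q(r)=w_x(r,x_*)$ would then satisfy

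$$p''=2b(x_*)q,\qquad q''=2b'(x_*)q.$$

Let $\bar b$ be the tangent to $b$ at $x_*$, and set $z=w-p(r)-q(r)(x-x_*)$. Then

$$z_{rr}-\mathcal Lz=2(b-\bar b)q(r),\qquad z=z_x=0\text{ on }\{x=x_*\}.$$

Consequently, $\zeta=z_{rr}-2b'(x_*)z$ solves the homogeneous wave equation with $\zeta=\zeta_x=0$ on $\{x=x_*\}$. Lemma 5.1(iii), with origin at $x_*$, gives $\zeta\equiv0$. But $z(0,\cdot)=0$ and $q(0)=1$, so $\zeta(0,\cdot)=2(b-\bar b)$. This is a contradiction, and $Z$ is countable.

Fix one coordinate $x=\xi(y)$, and define

$$v(r,y)=w_x(r,\xi(y)),\qquad H_r(y,s)=v(r,y+s)-v(r,y-s).$$

If $\xi(y_0)$ is degenerate, there exists $s_0$ such that, for all $r$,

$$H_r(y_0,s_0)=0,\qquad v_y(r,y_0+s_0)=-v_y(r,y_0-s_0).$$

If $\xi(y_0+s_0)\in Z$, then also $\xi(y_0-s_0)\in Z$. This leaves countably many possible values of $y_0$.

Otherwise, there is a rational $r$ with $\partial_yH_r(y_0,s_0)=2v_y(r,y_0+s_0)\ne0$, while $\partial_sH_r(y_0,s_0)=0$. The set $\{H_r=0,\ \partial_yH_r\ne0\}$ is a smooth one-dimensional manifold, and $y_0$ is a critical value of the function $(y,s)\mapsto y$ on it. By Sard's theorem, these values form a null set. Taking the union over rational $r$ proves (ii).

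For (iii), observe that

$$\partial_r^2\omega_r(s)|_{r=0}=2\big[b'(\xi(s))-b'(\xi(-s))\big].$$

If $b''$ does not vanish, this is nonzero for $s>0$, and its derivative at $s=0$ is $4\sigma(x_0)b''(x_0)\ne0$.

For the corollary, the map $(b,\sigma)\mapsto(m,\Gamma)$ is continuous on $\Theta$. Indeed, locally uniform convergence of the coefficients implies weak convergence of the solutions (Stroock and Varadhan (1979), Theorem 11.1.4), and fourth moments are uniformly bounded. By compactness and (i), the image of the complement of an open neighborhood of $(b,\sigma)$ is at positive distance from $(m,\Gamma)$. The triangle inequality concludes the proof. $\square$

### 5.4. Proof of Theorem 3.1

Let $\mathcal G$ be the Borel set of continuous paths $\mathbf x=(x_1,\dots,x_N)$ with the following two properties:

- At every dyadic time $t$ of $[0,T]$, the covariation of $x_i$ and $x_j$ along dyadic partitions exists and equals $\mathbf 1_{i=j}\int_0^t\sigma^2(x_i)$.
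- The functions $\sigma^2\circ x_1,\dots,\sigma^2\circ x_N$ are pairwise distinct.

The sample has the first property almost surely, by the Borel–Cantelli lemma, because the mean squared error at level $n$ is $O(2^{-n})$.

The range of $X_i$ almost surely contains a neighborhood of $x_0$, so $\sigma'(X_i)\ne0$ on some time interval. For $i\neq j$, the semimartingale $\sigma^2(X_i)-\sigma^2(X_j)$ thus has positive quadratic variation. Hence the sample belongs to $\mathcal G$ almost surely.

Let $\mathbf x,\mathbf z\in\mathcal G$ give the same statistic (1.2). Then $\langle\mathbf x(s),\mathbf x(t)\rangle=\langle\mathbf z(s),\mathbf z(t)\rangle$ for all $s,t$, so $\mathbf z=O\mathbf x$ for an orthogonal matrix $O$. Comparing covariations gives

$$O_{ij}\,\big(\sigma^2\circ z_i-\sigma^2\circ x_j\big)\equiv0\qquad\text{for all }i,j.$$

Each row of $O$ therefore has a single nonzero entry, and $O$ is a signed permutation matrix. The $x_i$ are linearly independent by the first property, and $\sum z_i=\sum x_i$. All the signs are thus positive.

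Fix a Borel total order on $C([0,T])$. The statistic is injective on the ordered elements of $\mathcal G$. By the Lusin–Souslin theorem, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. This gives the required map. Finally, the conditional law of the sample given the statistic is uniform over the permutations, whatever $b$ is. $\square$

### 5.5. Proof of the upper bound in Theorem 3.2

Let $m_j^b(t)=\mathbb EX^j(t)$ under the drift $b$, and set

$$D(b,\tilde b)=\sum_{j=1}^2\int_0^T|m_j^b-m_j^{\tilde b}|.$$

**Lemma 5.3.** *Let $R>0$. If $b,\tilde b\in\mathcal H$ and $D(b,\tilde b)<\eta\le1/2$, then*

$$\sup_{[-R,R]}|\tilde b-b|\le C(\log(1/\eta))^{-\beta},$$

*where $C$ depends only on $\beta,K,T,R$.*

Take a countable subset of $\mathcal H$ that is dense for $D$. Let $\hat b$ be its first element minimizing, up to $1/N$, the contrast

$$D_N(b')=\sum_{j=1}^2\int_0^T\Big|\frac1N\sum_iX_i^j(t)-m_j^{b'}(t)\Big|\,dt.$$

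This contrast is a function of (1.2). We have $D(\hat b,b)\le2D_N(b)+1/N$ and $\mathbb ED_N(b)\lesssim N^{-1/2}$, uniformly over $\mathcal H$. Hence $D(\hat b,b)<N^{-1/4}$ outside an event of probability $O(N^{-1/4})$. Lemma 5.3 and the bound $|\hat b-b|\le2K$ give the result.

*Proof of Lemma 5.3.* Mollification preserves $\mathcal H$, and the moments converge by Girsanov's theorem. We may thus assume that both drifts are smooth with bounded derivatives. Let $n$ be the integer part of $\log(1/\eta)/(c_1+1)$. It suffices to treat large $n$.

Put $d=\tilde b-b$ and $e(s)=|d(s)|\vee|d(-s)|$. For an affine function $l$, define

$$\Delta(s)=\tilde C_s(\tilde bl)(0)-C_s(bl)(0).$$

Duhamel's formula for $\tilde S_s-S_s$, differentiated in $s$, gives

$$\Delta(s)=C_s(dl)(0)+\int_0^sC_{s-t}\big[2d\,\partial_x\tilde S_t(\tilde bl)\big](0)\,dt.$$

By Lemma 5.1, for $s\le R+2$,

$$\Big|\Delta(s)-\frac12\sum_\pm(\rho\,d\,l)(\pm s)\Big|\lesssim\sup_{[-s,s]}|l|\int_0^se. \tag{5.13}$$

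If $p'=l$, then $2\Delta=\partial_s^2(\tilde C_sp-C_sp)(0)$. So (5.3) yields, for large $k$,

$$|\Delta^*(k)|\lesssim(|l(0)|+|l'|)\,k^3\big(\eta+e^{-k^2T/2}\big). \tag{5.14}$$

Let $\kappa$ be a large constant, $h=n^{-1/4}$ and $U(r)=\max_{0\le s\le r}e^{-\kappa s}e(s)$. We have to show that $U(R)\lesssim n^{-\beta}$, so assume $U(R)\ge n^{-\beta}$.

As $U\le2K$, it cannot double over every subinterval of $[R,R+1]$ of length $2h$. Hence $U(r+2h)\le2U(r)$ for some $r\in[R,R+1-2h]$. Let $s_1\le r$ attain $U(r)$, and put $\mu=e(s_1)\ge U(R)$. For large $n$,

$$e(s)\le4\mu,\qquad\int_0^se\le4\mu/\kappa\qquad\text{for }s\le s_1+2h. \tag{5.15}$$

We treat the case $d(s_1)=\mu$. The other cases follow by replacing $l(x)$ below with $\pm l(\pm x)$.

Let $\lambda=h\wedge\mu^{1/\beta}\ge1/n$. On $[0,1]$, the function $u\mapsto d(s_1+\lambda u)/\mu$ is bounded by $4$ and has Hölder seminorm of order $\beta$ at most $2K$. Such functions are equicontinuous. Thus $d\ge\mu/2$ on $[s_1,s_1+2\theta\lambda]$ for every small enough constant $\theta>0$. Choose

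$$s_0=s_1+\theta\lambda,\qquad l(x)=\frac{x+s_0}{2s_0}.$$

For $|s-s_0|\le\theta^2\lambda$, we have $l(s)\ge1/2$ and $|l(-s)|\le\theta/2$. Fixing $\theta$ small and $\kappa$ large, we deduce from (5.13), (5.15) and Lemma 5.1(i) that:

- $\Delta(s)\ge c\mu$ for $|s-s_0|\le\theta^2\lambda$;
- $|\Delta(s)|\lesssim\mu$ for $|s-s_0|\le h\wedge s_0$;
- $|\Delta(s)|\lesssim ne^{Cs}$ for all $s\ge0$.

By (5.1),

$$\int\Delta(s_0v)\pi_n(v)\,dv\ge c\mu-\frac{C\mu}{n\lambda}-Cn^2e^{-c'\sqrt n}.$$

On the other hand, $\theta/n\le s_0\le R+2$, so (5.2) and (5.14) bound this integral by $Cn^8e^{-n}$. Since $\mu\ge n^{-\beta}$, we conclude that $\lambda\lesssim1/n$. For large $n$, this forces $\lambda=\mu^{1/\beta}$, and therefore $U(R)\le\mu\lesssim n^{-\beta}$. $\square$

### 5.6. Proof of the lower bound in Theorem 3.2

Let $\nu=20\log N$ and $\chi(x)=\exp(-x^2-x^{-2})$. For $\theta\in\mathbb R$, consider the smooth odd drift

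$$b_\theta(x)=c_0\nu^{-\beta}\operatorname{sgn}(x)\,\chi(x)\cos(\nu\log|x|+\theta).$$

Its $j$th derivative is $O(c_0\nu^{j-\beta})$, so $b_\theta\in\mathcal H$ for a small constant $c_0$. By the Riemann–Lebesgue lemma, $\int_A(b_0-b_\pi)^2\gtrsim\nu^{-2\beta}$ for large $N$. By Tanaka's formula, $f_T$ differs from its Brownian counterpart by at most $2\|b_\theta\|_\infty$, so it is bounded below on $A$.

By the two-point inequality, it remains to show that the total variation distance between the laws of (1.2) under $b_0$ and $b_\pi$ tends to $0$.

*Step 1. The covariances are exponentially close.* Write $M[\alpha]$ for the right-hand side of (5.4) when the drift is $\alpha$. Fix $t,t'\in(0,T]$, and define

$$\alpha_{\tau,\theta}(x)=c_0\nu^{-\beta}e^\tau\operatorname{sgn}(x)\,\chi(e^\tau x)\cos(\nu\log|x|+\theta),$$

$$\Phi(\tau,\theta)=e^{2\tau}M[\alpha_{\tau,\theta}](e^{-2\tau}t,e^{-2\tau}t').$$

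For real $\tau$, if $X$ has drift $b_\theta$, then $e^{-\tau}X(e^{2\tau}\cdot)$ has drift $\alpha_{\tau,\theta+\nu\tau}$ and unit diffusion coefficient. Therefore

$$\Phi(0,\theta)=\Phi(\tau,\theta+\nu\tau). \tag{5.16}$$

For complex $|\tau|<1/2$, the real parts of $e^{\pm2\tau}$ are bounded below by a positive constant. The functions $\alpha_{\tau,\theta}$ are then uniformly bounded and holomorphic in $\tau$, and $|g_{e^{-2\tau}t}(s)|\lesssim t^{-1/2}e^{-cs^2/t}$. By Lemma 5.1, $\Phi$ is holomorphic in $\tau$ on this disc and bounded uniformly in $\theta,\nu,t,t'$.

Let $\Phi_j(\tau)$ be its Fourier coefficients in $\theta$. By (5.16), $\Phi_j(0)=e^{ij\nu\tau}\Phi_j(\tau)$ for real $\tau$, hence on the whole disc. Taking $\tau=i\operatorname{sgn}(j)/4$ gives $|\Phi_j(0)|\lesssim e^{-|j|\nu/4}$. Summing over $j\neq0$, we obtain

$$\sup_{t,t'\le T}\big|M[b_0](t,t')-M[b_\pi](t,t')\big|\lesssim e^{-\nu/4}=N^{-5}. \tag{5.17}$$

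*Step 2. Reduction to finite dimension.* Let $n=N^2$ and $t_j=jT/n$. Let $\mathbb P_\theta$ be the law of one path. Let $\mathbb P_\theta^\circ$ be the law obtained by keeping its values at the $t_j$ and joining them by independent Brownian bridges.

Given its grid values, the continuous Euler scheme consists of such bridges. By the chain rule, $\mathrm{KL}(\mathbb P_\theta,\mathbb P^\circ_\theta)$ is at most the divergence of $\mathbb P_\theta$ from the Euler scheme. Thus

$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_\theta^\circ)\le\frac12\sum_j\int_{t_j}^{t_{j+1}}\mathbb E\big[b_\theta(X(t))-b_\theta(X(t_j))\big]^2dt\lesssim\frac{\nu^2}n.$$

Since $N\nu^2/n\to0$, Pinsker's inequality allows us to replace $\mathbb P_\theta$ by $\mathbb P^\circ_\theta$.

Let $\mathbf Z$ be the $N\times n$ matrix of increments multiplied by $\sqrt{n/T}$. Its rows are i.i.d., with a law $P_\theta$ that is symmetric because $b_\theta$ is odd. Let $O$ be independent of the sample and Haar distributed on

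$$\mathcal O_N=\{O\text{ orthogonal of size }N:\ O\mathbf 1=\mathbf 1\},\qquad \mathbf 1=(1,\dots,1)'.$$

The statistic (1.2) is invariant under $\mathcal O_N$, and so is the joint law of the centered bridges. Hence the law of (1.2) is the image of the law of $O\mathbf Z$ under a Markov kernel that does not depend on $\theta$. It suffices to compare the two laws of $O\mathbf Z$.

*Step 3. Gaussian comparison.* Let $\Sigma_\theta$ be the covariance matrix of $P_\theta$, and $Q_\theta=\mathcal N(0,\Sigma_\theta)$. Let $\ell$ and $q$ be the densities of $P_\theta$ and $Q_\theta$ with respect to $\gamma=\mathcal N(0,\mathrm{Id}_n)$.

The function $\ell$ is a conditional expectation of the Girsanov density. As $\|b_\theta\|_\infty\to0$, we have $\|\ell-1\|_{\mathbb L^4(\gamma)}\to0$. Testing $\ell-1$ against centered quadratic forms gives, for the Hilbert–Schmidt norm,

$$\|\Sigma_\theta-\mathrm{Id}_n\|_{\rm HS}\le\sqrt2\,\|\ell-1\|_{\mathbb L^2(\gamma)}\to0.$$

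If $(\lambda_i)$ are the eigenvalues of $\Sigma_\theta$, then for $j=1,2$,

$$\int q^{-j}d\gamma=\prod_i\lambda_i^{j/2}(1+j-j/\lambda_i)^{-1/2}=\exp\big(O(\|\Sigma_\theta-\mathrm{Id}_n\|^2_{\rm HS})\big)\to1.$$

Consequently,

$$\chi^2(P_\theta,Q_\theta)=\int\frac{(\ell-q)^2}q\,d\gamma\le2\|\ell-1\|^2_{\mathbb L^4(\gamma)}\Big(\int q^{-2}d\gamma\Big)^{1/2}+2\Big(\int q^{-1}d\gamma-1\Big)\to0.$$

By Proposition 6.1, the total variation distance between the law of $O\mathbf Z$ and $Q_\theta^{\otimes N}$ tends to $0$.

Finally, (5.17) gives $\|\Sigma_0-\Sigma_\pi\|_{\rm HS}\lesssim n^2N^{-5}=N^{-1}$. Therefore

$$\mathrm{KL}(Q_0^{\otimes N},Q_\pi^{\otimes N})\lesssim N\|\Sigma_0-\Sigma_\pi\|_{\rm HS}^2\to0,$$

which ends the proof. $\square$

### 5.7. Proofs of Lemmas 5.1 and 5.2

Suppose that $z_{ss}-\mathcal Lz=f$. By (2.1), the functions $P=\rho(z_s+z_y)$ and $Q=\rho(z_s-z_y)$ satisfy

$$(\partial_s-\partial_y)P=-\alpha Q+\rho f,\qquad(\partial_s+\partial_y)Q=\alpha P+\rho f. \tag{5.18}$$

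For $z=S_sh$, this means

$$P(s,y)=(\rho h)(y+s)-\int_0^s(\alpha Q)(t,y+s-t)\,dt,$$

$$Q(s,y)=(\rho h)(y-s)+\int_0^s(\alpha P)(t,y-s+t)\,dt.$$

Gronwall's lemma on the triangle with apex $(s,y)$ and base $I$ gives $|P|\vee|Q|\le e^{Bs}\sup_I|\rho h|$. This proves (i), because $C_sh=(P+Q)/(2\rho)$, $\partial_yS_sh=(P-Q)/(2\rho)$, and $|\rho|\le e^{Bs}|\rho(y)|$ on $I$.

The differences $P-(\rho h)(y+s)$ and $Q-(\rho h)(y-s)$ satisfy the same integral system, with free terms bounded by $\frac B2\int_I|\rho h|$. This gives the first bound in (ii), and integration in $s$ gives the second.

These arguments remain valid for complex $\alpha$. The iteration series converges uniformly on bounded sets of $(\alpha,h)$, which gives holomorphy. For (iii), integrate (5.18) along the characteristics starting from $\{y=0\}$, where $P=Q=0$, and apply Gronwall's lemma in $y$. $\square$

For Lemma 5.2, put $z=2^{-v}$ and $u=2z-1$. With $T_{2n+1}$ the Chebyshev polynomial, let

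$$J_n(v)=(1-u^2)^n\Big(\frac{T_{2n+1}(u)}{(2n+1)u}\Big)^2,\qquad \pi_n=J_n\Big/\!\int_0^\infty J_n.$$

The function $J_n$ is a polynomial in $z$ of degree $6n$, divisible by $z^n$ and bounded by $C^n$ on $|z|=1$. Its coefficients are therefore bounded by $C^n$.

Since $|T_{2n+1}(u)|=|\sin((2n+1)\arcsin u)|$, the squared ratio is at most $1\wedge(nu)^{-2}$, and $J_n\gtrsim1$ when $|u|\le1/(2n+1)$. Thus $\int J_n\gtrsim1/n$, which gives the bound on the coefficients of $\pi_n$.

Next, $|u|\gtrsim|v-1|\wedge1$. For $|v-1|>t$, it follows that

$$J_n(v)\le e^{-c(n-n_0)t^2}(4\cdot2^{-v})^{n_0}.$$

Choosing $n_0\log2>B$ proves the second bound in (5.1). For the first bound, use $\pi_n(v)\lesssim n^{-1}(v-1)^{-2}$ on $(0,2]$, and the second bound with $t=1$ on $(2,\infty)$. $\square$

## 6. A theoretical tool

The constant in the following inequality depends neither on the sample size nor on the dimension.

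**Proposition 6.1.** *Let $P$ be a symmetric law on $\mathbb R^n$ with invertible covariance matrix $\Sigma$. Let $Q=\mathcal N(0,\Sigma)$ and $\epsilon^2=\chi^2(P,Q)$. Let $\mathbf Z$ have $N\ge2$ independent rows of law $P$, and let $O$ be independent of $\mathbf Z$ and Haar distributed on $\mathcal O_N$. Then the total variation distance between the law of $O\mathbf Z$ and $Q^{\otimes N}$ is at most $3200\,\epsilon$.*

*Proof.* We may assume $\epsilon\le1/3200$. Right multiplication commutes with $O$, so we may also assume $\Sigma=\mathrm{Id}_n$.

The function $h=dP/dQ-1$ is even and orthogonal to all polynomials of degree at most $2$. Its Hermite expansion thus contains only degrees at least $4$. For $S\subset\{1,\dots,N\}$ of cardinality $k$, let $h_S(\mathbf z)=\prod_{i\in S}h(z_i)$. This function has norm $\epsilon^k$ in $\mathbb L^2(Q^{\otimes N})$ and contains only degrees at least $4k$.

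Averaging over $\mathcal O_N$ is an orthogonal projection $\Pi$ of $\mathbb L^2(Q^{\otimes N})$. The density of $O\mathbf Z$ is $1+\sum_{S\ne\emptyset}\Pi h_S$. For $\mathbf G\sim Q^{\otimes N}$ independent of $O$,

$$\|\Pi h_S\|^2=\mathbb E[h_S(\mathbf G)h_S(O\mathbf G)].$$

Given $O$, the rows of $\mathbf G$ and of $O\mathbf G$ indexed by $S$ form two jointly Gaussian standard vectors. Their cross-covariance has operator norm $\|O_{SS}\|_{\rm op}$, where $O_{SS}$ is the corresponding $k\times k$ block. A singular value decomposition and Mehler's formula give

$$\|\Pi h_S\|^2\le\epsilon^{2k}\,\mathbb E\|O_{SS}\|_{\rm op}^{4k}. \tag{6.1}$$

Let $u,v$ be unit vectors supported on $S$, and let $u_\perp,v_\perp$ be their projections on $\mathbf 1^\perp$. Then $\langle u,Ov\rangle$ has the law of

$$N^{-1}\langle u,\mathbf 1\rangle\langle v,\mathbf 1\rangle+|u_\perp||v_\perp|\,\zeta,$$

where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$. Since $\mathbb E\zeta^{4k}\le(4k/(N-1))^{2k}$, the $\mathbb L^{4k}$ norm of $\langle u,Ov\rangle$ is at most $k/N+\sqrt{8k/N}\le4\sqrt{k/N}$.

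The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points, and $\|O_{SS}\|_{\rm op}$ is at most twice the maximum of $|\langle u,Ov\rangle|$ over pairs in this net. Hence

$$\mathbb E\|O_{SS}\|_{\rm op}^{4k}\le2^{4k}\,81^k\big(4\sqrt{k/N}\big)^{4k}=(576\,k/N)^{2k}.$$

By (6.1) and $\binom Nk\le(eN/k)^k$,

$$\Big\|\sum_{S\ne\emptyset}\Pi h_S\Big\|\le\sum_{k\ge1}(576\,e\,\epsilon)^k\le3200\,\epsilon.$$

This norm bounds the total variation distance. $\square$
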